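\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{Exponential Capacity of Multilayer Hetero-Associative Networks\\
from a Single Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential hetero-associative networks couple $L$ layers of $N$ binary neurons
so that the layers recall a stored association together. Agliari, Barra, Ladiana
and Lepre found that a stored association remains a fixed point up to
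$P_c\sim e^{N\rho_L}$ patterns, with an explicit rate $\rho_L\sim L\log2$. Their
derivation combines an $L$-dimensional saddle-point analysis with a Gaussian
approximation. We give a short and complete proof. After the pattern bits are
given a suitable bias, the factor $e^{-N\rho_L}$ appears in an exact identity.
One Chernoff bound and the central limit theorem then give the noise variance
with its prefactor. The same bound controls the third moment, which shows that
the Gaussian approximation has exponentially small error at every load. We
obtain the original load bound with its constant, and the error-function law for
the mean one-step overlap with a corrected normalisation. A separate short
argument gives the exact storage exponent for corrupted cues.
\end{abstract}

\section{Introduction}

In an associative memory every stored pattern disturbs the recall of the others,
and the capacity is the load at which this disturbance takes over. For
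Hopfield's network~\cite{Hopfield} of $N$ neurons, that load is of order $N$ if a
few errors are tolerated~\cite{AGS}, and of order $N/\log N$ if none
are~\cite{MPRV}. Many-body interactions raise it to a higher power of
$N$~\cite{KH}. Exponential interactions make it exponential, as Demircigil et
al.\ proved for binary neurons~\cite{DHLUV} and as Lucibello and M\'ezard showed
for continuous ones~\cite{LM}. Albanese et al.~\cite{AABS} computed the rate for
a prescribed binary pattern by comparing signal and noise. In their model the
exponent is linear in the overlap, so the noise variance is a product over sites.

Agliari, Barra, Ladiana and Lepre~\cite{ABLL} extended this analysis to $L$
coupled layers. Their main result is that the state in which all layers recall
the same pattern index is stable up to the load
\[
  P_c\sim e^{N\rho_L},\qquad
  \rho_L=L\Bigl[(L-1)-\max_{x}\Bigl(\log\cosh x-\frac{x^2}{4(L-1)}\Bigr)\Bigr].
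\]
In quantitative form it consists of an asymptotic formula for the noise
variance, a Gaussian formula for the error probability, a load bound of order
$e^{N\rho_L}/\log N$, and a formula for the overlap after one
update~\cite[Eqs.~(28)--(32)]{ABLL}.

\paragraph{The gap: a quadratic exponent.}
With several layers the exponent is quadratic in the overlaps. The derivation
in~\cite{ABLL}, the only one we know of, therefore uses Cram\'er's theorem and
Varadhan's lemma, classifies the critical points of a function of $L$ variables,
passes to a Legendre transform, and carries out a Laplace expansion. It then
treats the local field as Gaussian. The Berry--Esseen estimate given for this
last step is uninformative below capacity. The authors say so, identify the third
moment as the missing input, and leave it open~\cite[Appendix~A]{ABLL}.

\paragraph{This paper.}
That every exponential rate below $\rho_L$ is achievable takes only a few lines
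(Remark~\ref{rem:quick}). The quantitative statement, Theorem~\ref{thm:main},
takes three short lemmas: an identity, a Chernoff bound, and the moment estimates
that follow from them. Beyond elementary probability, the proof uses only the
central limit theorem and the Berry--Esseen inequality for i.i.d.\ variables.

The signal-to-noise decomposition and the use of Berry--Esseen are taken
from~\cite{ABLL}. The change of measure is Cram\'er's tilt. Combining it with the
central limit theorem and uniform integrability is a classical way to evaluate
exponential averages~\cite{ML,Bolthausen}. The average needed here is essentially
a multispecies Curie--Weiss partition function. For such models, Camilli,
Mingione and Osabutey~\cite{CMO} obtain the free energy by completing the square,
as we do, and the prefactor by Stirling's formula and Laplace's method. No result
of these papers is assumed below. What makes the present proof short is that one
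tail estimate, for one scalar variable, controls all $L$ layers and both moments.

\paragraph{Outline and notation.}
Sections~\ref{sec:model} and~\ref{sec:field} recall the model and its dynamics.
Sections~\ref{sec:stability} and~\ref{sec:capacity} prove the capacity theorem,
and Section~\ref{sec:basins} treats corrupted cues. The appendices contain
complements that the capacity theorem does not need. The width $L\ge2$ is fixed,
$N\to\infty$, and
\[
  k:=L-1,\qquad n:=LN .
\]
Constants $C,c>0$ depend only on $L$ and may change from line to line.

\section{The model}\label{sec:model}

The neurons are $\sigma_i^a\in\{-1,1\}$, with layer $a\le L$ and site $i\le N$.
The $P$ patterns have independent uniform entries $\xi_i^{\mu,a}\in\{-1,1\}$. For
an array $u\in\{-1,1\}^{L\times N}$ put
\[
  m^a:=\frac1N\sum_i u_i^a,\qquad \bar m:=\frac1L\sum_a m^a,\qquad
  w(u):=\exp\Bigl[N\sum_{a<b}(m^am^b-1)\Bigr].
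\]
Let $u^\mu$ be the array with entries $\xi_i^{\mu,a}\sigma_i^a$. Its layer means
are the Mattis overlaps with pattern $\mu$, and the energy of~\cite{ABLL} is
$\mathcal H=-N\sum_{\mu}w(u^\mu)$.

\paragraph{The collective mode.}
If $y\in\mathbb R^L$ has mean $\bar y$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
  2\sum_{a<b}y^ay^b=L^2\bar y^2-\sum_a(y^a)^2\le Lk\,\bar y^2 .
\end{equation}
In particular
\begin{equation}\label{eq:w}
  w\le e^{-nk(1-\bar m^2)/2}.
\end{equation}
All our upper bounds will thus involve only $\bar m$, a mean of $n$ signs.

\paragraph{The rate.}
Consider the even function $f(t):=\log\cosh(2kt)-kt^2$. Its derivative
$2k(\tanh(2kt)-t)$ is strictly concave on $[0,\infty)$, zero at $0$, positive at
$1/2$ and negative at $1$. Hence $f$ has a unique positive maximiser
$m_*\in(1/2,1)$, and $f''(m_*)<0$. Set
\begin{equation}\label{eq:rho}
  x_*:=2km_*,\qquad v:=1-m_*^2,\qquad \rho_L:=L\,[k-f(m_*)] .
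\end{equation}
This is the rate of the Introduction. We have $\tanh x_*=m_*$ and
$1/\cosh x_*=\sqrt v$, and $f''(m_*)<0$ says that $2kv<1$. The ratio
$(f(m_*)-f(t))/(t-m_*)^2$ extends to a positive continuous function on $[0,1]$,
so there is $\delta>0$ with
\begin{equation}\label{eq:gap}
  f(m_*)-f(t)\ge2\delta\,(t-m_*)^2\qquad(0\le t\le1).
\end{equation}

\section{Local field and dynamical update rule}\label{sec:field}

Fix a neuron $(i,a)$. Write $\hat m^b:=m^b-u_i^b/N$ for the layer means without
site $i$, and $F^b:=\sum_{d\ne b}\hat m^d$. The zero-temperature update replaces
$\sigma_i^a$ by the sign of the local field $h_i^a$; ties may be broken in any
way. In our notation the field of~\cite[Eq.~(13)]{ABLL} is defined by
\[
  \sigma_i^ah_i^a=\sum_{\mu=1}^PZ(u^\mu),\qquad
  Z(u):=\sinh(u_i^aF^a)\,
  \exp\Bigl[N\sum_{b<d}(\hat m^b\hat m^d-1)+\sum_{b\ne a}u_i^bF^b\Bigr].
\]
Substituting $m^b=\hat m^b+u_i^b/N$ in $w$ gives the exact factorisation
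\begin{equation}\label{eq:Z}
  Z=w\,g,\qquad
  g(u):=\tfrac12\bigl(1-e^{-2u_i^aF^a}\bigr)
  \exp\Bigl[-\frac1N\sum_{b<d}u_i^bu_i^d\Bigr].
\end{equation}
We shall use three evident facts: $|g|\le C$; both $w$ and $g$ are invariant under
$u\mapsto-u$; and $Z$ changes sign when the single entry $u_i^a$ is flipped.

\section{Stability of the recalled ground state}\label{sec:stability}

Put the network in the state $\sigma=\xi^1$ and let $X_i^a:=\xi_i^{1,a}h_i^a$. If
all $X_i^a$ are positive, this state is a fixed point under every update
schedule. Here $u^1$ is the all-ones array $\mathbf 1$, while $u^2,\dots,u^P$ are
independent and uniform. Therefore
\begin{equation}\label{eq:X}
  X_i^a=S+\sum_{\mu=2}^PZ(u^\mu),\qquad S:=Z(\mathbf 1),
\end{equation}
is a constant plus a sum of i.i.d.\ symmetric variables.

\subsection{The signal}

At $u=\mathbf 1$ we have $w=1$ and $F^a=k(1-1/N)$. By~\eqref{eq:Z},
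\begin{equation}\label{eq:signal}
  S=\mu_1+O(1/N),\qquad \mu_1:=\tfrac12(1-e^{-2k})=e^{-k}\sinh k .
\end{equation}

\subsection{The noise}

Under $\P$ the array $u$ is uniform. Let $\Q$ be the law under which its entries
are i.i.d.\ signs of mean $m_*$, so that
$d\Q/d\P=e^{nx_*\bar m}/\cosh^nx_*$. Define
\[
  Y^a:=\sqrt N\,(m^a-m_*),\qquad T:=n(\bar m-m_*)^2,\qquad
  W:=\chi\,\exp\Bigl[2\sum_{a<b}Y^aY^b\Bigr],
\]
where $\chi$ equals $1$, $\frac12$ or $0$ according as $\bar m$ is positive, zero
or negative. By~\eqref{eq:CS},
\begin{equation}\label{eq:W}
  0\le W\le e^{kT}\,\mathbf 1_{\{\bar m\ge0\}} .
\end{equation}

\begin{lemma}[Change of measure]\label{lem:tilt}
If $\psi(-u)=\psi(u)$ for all $u$, then
$\E[w^2\psi]=2e^{-N\rho_L}\,\E_\Q[W\psi]$.
\end{lemma}

\begin{proof}
Expanding the products gives
$2\sum_{a<b}Y^aY^b=2\log w-nx_*\bar m+nk(1+m_*^2)$. Since
$N\rho_L=nk(1+m_*^2)-n\log\cosh x_*$, this says that
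\[
  \chi\,w^2=e^{-N\rho_L}\,W\,\frac{d\Q}{d\P}.
\]
The symmetry $u\mapsto-u$ gives $\E[w^2\psi]=2\,\E[\chi w^2\psi]$.
\end{proof}

\begin{lemma}[Tail bound]\label{lem:tail}
$\E_\Q\bigl[e^{(k+\delta)T}\,\mathbf 1_{\{\bar m\ge0\}}\bigr]\le C$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ put $\lambda=2k(t-m_*)$, so that $x_*+\lambda=2kt$. Markov's
inequality for $e^{n\lambda(\bar m-t)}$ gives
\[
  \Q\bigl(\lambda(\bar m-t)\ge0\bigr)
  \le\Bigl(e^{-\lambda t}\,\frac{\cosh 2kt}{\cosh x_*}\Bigr)^{n}
  =e^{-n[k(t-m_*)^2+f(m_*)-f(t)]}
  \le e^{-(k+2\delta)n(t-m_*)^2},
\]
where the last step is~\eqref{eq:gap}. For $\tau>0$ take
$t=m_*\pm\sqrt{\tau/n}$. A value of $t$ outside $[0,1]$ can be ignored, because
$\bar m\in[0,1]$ cannot lie beyond it. We get
$\Q(T\ge\tau,\ \bar m\ge0)\le2e^{-(k+2\delta)\tau}$. Integrating this tail bounds
the expectation by $1+2(k+\delta)/\delta$.
\end{proof}

\begin{lemma}[Two moments]\label{lem:moments}
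As $N\to\infty$,
\[
  \E Z^2=(\kappa_L+o(1))\,e^{-N\rho_L},\qquad
  \E|Z|^3\le Ce^{-cN}e^{-N\rho_L},\qquad\text{where}\quad
  \kappa_L:=\frac{1-\sqrt v}{\sqrt{(1-2kv)(1+2v)^k}} .
\]
\end{lemma}

\begin{proof}
\emph{Second moment.} By Lemma~\ref{lem:tilt},
$\E Z^2=2e^{-N\rho_L}\E_\Q[Wg^2]$. Under $\Q$, the central limit theorem shows
that $(Y^1,\dots,Y^L,u_i^a)$ converges in law to $(G^1,\dots,G^L,\eta)$, where
the $G^b$ are $\mathcal N(0,v)$ and $\eta$ is a sign of mean $m_*$. These limits
are independent, since one entry changes $Y^a$ by only $O(N^{-1/2})$. Also
$\chi\to1$ and $2F^a\to x_*$ in probability. By~\eqref{eq:W} and
Lemma~\ref{lem:tail}, $\E_\Q W^{1+\delta/k}\le C$, so $Wg^2$ is uniformly
integrable. Hence
\begin{equation}\label{eq:limit}
  \E_\Q[Wg^2]\longrightarrow
  \E\,e^{2\sum_{b<d}G^bG^d}\cdot\tfrac14\,\E(1-e^{-x_*\eta})^2 .
\end{equation}
The quadratic form $2\sum_{b<d}y^by^d$ has eigenvalue $k$ once and eigenvalue
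$-1$ with multiplicity $k$. The first factor is therefore
$[(1-2kv)(1+2v)^k]^{-1/2}$. From
$\E e^{-y\eta}=\cosh(x_*-y)/\cosh x_*$, the second factor is
$\frac14(1-2\sqrt v+1)$. Their product is $\kappa_L/2$.

\emph{Third moment.} By Lemma~\ref{lem:tilt},
$\E|Z|^3\le Ce^{-N\rho_L}\E_\Q[Ww]$. By~\eqref{eq:w} and~\eqref{eq:W},
\[
  Ww\le e^{(k+\delta)T}\,\mathbf 1_{\{\bar m\ge0\}}\cdot
  e^{-n[\delta(\bar m-m_*)^2+k(1-\bar m^2)/2]} .
\]
Because $m_*<1$, the square bracket has a positive minimum over
$\bar m\in[0,1]$. Lemma~\ref{lem:tail} finishes the proof.
\end{proof}

\begin{remark}[The achievable rate alone]\label{rem:quick}
If polynomial factors are of no concern, the lemmas can be skipped. For each of
the $n+1$ values $t$ of $\bar m$, Markov's inequality gives
$\P(\bar m=t)\le e^{-2nkt^2}\cosh^n(2kt)$. So by~\eqref{eq:w},
\[
  \E w^2\le\sum_te^{n(f(t)-k)}\le(n+1)\,e^{-N\rho_L}.
\]
By Chebyshev's inequality in~\eqref{eq:X} and a union bound, $\xi^1$ is a fixed
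point with probability at least $1-CN^2Pe^{-N\rho_L}$.
\end{remark}

\section{Storage capacity}\label{sec:capacity}

Following~\cite{ABLL}, define the reduced load and the one-step overlap of a
layer by
\[
  \gamma:=\frac{\Var X_i^a}{(\E X_i^a)^2},\qquad
  m^{(1)}:=\frac1N\sum_i\sign X_i^a .
\]
All fields in $m^{(1)}$ are evaluated at the recalled state, as in the
calculations of~\cite{AABS,ABLL}.

The load bound of~\cite{ABLL} involves a constant $K_L$, defined in its Eq.~(25)
through a Hessian with determinant $(1/v-2k)(1/v+2)^k$. Using
$2\sinh^2(x_*/2)=\cosh x_*-1$ and $\cosh x_*=v^{-1/2}$, we find
\begin{equation}\label{eq:K}
  K_L:=\frac{(2\pi)^{L/2}\sinh^2(x_*/2)\cosh^kx_*}{\sqrt{(1/v-2k)(1/v+2)^k}}
  =\tfrac12(2\pi)^{L/2}\kappa_L>\kappa_L .
\end{equation}

\begin{theorem}[Exponential capacity]\label{thm:main}
Fix $L\ge2$, let $N\to\infty$, and let $P=P(N)\ge2$ be arbitrary.
\begin{enumerate}
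\item[(a)] $\E X_i^a=\mu_1+O(1/N)$ and
$\Var X_i^a=(\kappa_L+o(1))(P-1)e^{-N\rho_L}$.
\item[(b)] Uniformly in $P$,
\[
  \P(X_i^a\le0)=\tfrac12\erfc\frac1{\sqrt{2\gamma}}+O(e^{-cN}),\qquad
  \E\,m^{(1)}=\erf\frac1{\sqrt{2\gamma}}+O(e^{-cN}).
\]
In particular, $m^{(1)}\to1$ in probability if and only if $Pe^{-N\rho_L}\to0$.
\item[(c)] Fix $A>0$ and $K>\kappa_L$, for instance $K=K_L$. If
\begin{equation}\label{eq:load}
  P\le1+\frac{e^{-2(L-1)}\sinh^2(L-1)}{2AK\log N}\;e^{N\rho_L},
\end{equation}
then $\P(X_i^a\le0)=o(N^{-A})$. For $A\ge1$, the state $\xi^1$ is a fixed point
with probability $1-o(N^{1-A})$.
\item[(d)] $0<L\log2-\rho_L<Le^{-2(L-1)}$. Hence $\rho_L$ is positive,
increasing in $L$, and asymptotic to $L\log2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Combine~\eqref{eq:X}, \eqref{eq:signal} and Lemma~\ref{lem:moments}.

(b) Let $V=\Var X_i^a$ and let $\Phi$ be the standard normal distribution
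function. The Berry--Esseen inequality~\cite[\S XVI.5]{Feller} states that, for a
sum of i.i.d.\ copies of a centred variable $Z$ with total variance $V$, the
distribution function differs from $\Phi(\cdot/\sqrt V)$ by at most
$3\,\E|Z|^3/(\sqrt V\,\E Z^2)$. By Lemma~\ref{lem:moments},
\[
  \Delta:=\bigl|\P(X_i^a\le0)-\Phi(-S/\sqrt V)\bigr|\le Ce^{-cN}/\sqrt V .
\]
By Chebyshev's inequality both probabilities are at most $V/S^2$, so also
$\Delta\le CV$. Multiplying the square of the first bound by the second gives
$\Delta^3\le Ce^{-2cN}$, whatever the value of $P$. This is the first formula.
The same argument applies to $\P(X_i^a<0)$, and the second formula follows. The
last assertion follows from (a) and $m^{(1)}\le1$.

(c) By (a) and~\eqref{eq:load}, $1/(2\gamma)\ge(K/\kappa_L+o(1))A\log N$. Apply
(b) and $\erfc y\le e^{-y^2}$ for $y\ge0$, then take a union bound over the $LN$
neurons.

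(d) The ratio $\rho_L/L$ is the minimum of
$k-f(t)=\log2+k(1-t)^2-\log(1+e^{-4kt})$. The value at $t=1$ is less than
$\log2$. The value at the minimiser $m_*>1/2$ exceeds $\log2-e^{-2k}$. The
remaining claims follow because $Le^{-2(L-1)}<\log2$.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
With $K=K_L$, condition~\eqref{eq:load} is exactly the load
bound~\cite[Eq.~(30)]{ABLL}. Two points about the other formulas need care.

First, Eqs.~(28) and~(32) of~\cite{ABLL} have $K_L$ where the true constant is
$\kappa_L$; for example $K_2\approx2.27$ and $\kappa_2\approx0.72$. Appendix~C of
that paper notes that $K_L$ omits some normalising factors.
Equation~\eqref{eq:K} gives their combined value.

Second, the error-function law describes the disorder average of $m^{(1)}$. It
cannot be strengthened to convergence in probability at positive $\gamma$,
because $\Var m^{(1)}$ then stays bounded away from zero. We prove this in
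Appendix~\ref{app:sites}, together with a converse to (c): if
$\liminf Pe^{-N\rho_L}>0$, the probability that $\xi^1$ is a fixed point tends to
zero.
\end{remark}

\section{Basins of attraction}\label{sec:basins}

Now start from $\sigma_i^a=s_i^a\xi_i^{1,a}$, where the $s_i^a$ are i.i.d.\ signs
of mean $r\in(0,1]$, independent of the patterns. Evaluate
$X_i^a=\xi_i^{1,a}h_i^a$ at this state. If all $X_i^a$ are positive, one
simultaneous update restores $\xi^1$. Put
$I(y):=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)$ and
\[
  \alpha_L(r):=
  \begin{cases}
    L\,I(r), & 0<r\le m_*,\\
    \rho_L-L(L-1)(1-r^2), & m_*\le r\le1 .
  \end{cases}
\]
The two expressions agree at $m_*$, since $I(m_*)=m_*x_*-\log\cosh x_*$.

\begin{theorem}[Corrupted cues]\label{thm:basins}
Suppose that $N^{-1}\log P\to\alpha$. If $\alpha<\alpha_L(r)$, then all $X_i^a$
are positive with probability tending to one. If $\alpha>\alpha_L(r)$, then
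$\P(X_i^a>0)\to\frac12$.
\end{theorem}

The proof is in Appendix~\ref{app:basins}. The exponent $\alpha_L$ is positive
and strictly increasing, with $\alpha_L(1)=\rho_L$. This confirms the conclusion
of~\cite{ABLL} that tolerating more corruption reduces the rate while keeping the
capacity exponential, and extends it to every $r>0$.

\begin{remark}[Annealed and typical exponents]
Two candidate exponents are proposed in~\cite{ABLL}. The ``typical'' one,
$\rho_L-L(L-1)(1-r^2)$, is exact for $r\ge m_*$. The ``annealed'' one is not the
large-$N$ threshold: at $L=2$ and $r=0.9$ it equals $1.171$, whereas
$\alpha_2(0.9)\approx0.989$. As a numerical check, the simulation
in~\cite[Fig.~2(a)]{ABLL} has $L=3$, $N=30$ and $P=3.5\times10^4$. Solving
$\alpha_3(r)=N^{-1}\log P$ gives $r\approx0.47$, which is the transition point
reported there.
\end{remark}

\section{Discussion}

Each step of the saddle-point derivation has an elementary replacement.
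Inequality~\eqref{eq:CS} replaces the optimisation over $L$ variables.
Lemma~\ref{lem:tilt} produces $\rho_L$ at finite $N$, with no large-deviation
principle or Legendre transform. The central limit theorem under $\Q$ replaces
the Laplace expansion, and fixes the normalisation automatically because $\Q$ is
a probability measure.

The proof also explains why the noise is Gaussian at capacity. Its variance comes
from patterns whose overlap with the recalled state is close to $m_*$. Since
$m_*<1$, each of them makes an exponentially small contribution to the field.

\paragraph{Limitations and outlook.}
Like the theory in~\cite{ABLL}, our results concern one prescribed pattern,
independent data and fixed $L$. The fixed-point statements hold for every update
schedule. The one-step statements concern the fields at the initial state, and we
make no claim about a sequential sweep after its first spin flip. That regime,
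and the correlated data studied numerically in~\cite{ABLL}, would need further
ideas.

\appendix

\section{Correlations between sites}\label{app:sites}

We prove the two claims at the end of Remark~\ref{rem:compare}. Passing to a
subsequence, assume $\gamma\to\gamma_0\in(0,\infty]$. Fix $J$ sites of layer $a$
and write $Z_j=wg_j$, $j\le J$, for the corresponding functions~\eqref{eq:Z}. Put
$\theta:=(1-\sqrt v)/2\in(0,\frac12)$. Both the mean and the second moment of
$\frac12(1-e^{-x_*\eta})$ equal $\theta$. The argument for~\eqref{eq:limit},
applied to $\psi=g_jg_l$ with two independent copies of $\eta$, therefore gives
$\E[Z_jZ_l]/\E Z^2\to\theta$ for $j\ne l$.

By Lemma~\ref{lem:moments},
$(P-1)\E|Z_j|^3/V^{3/2}\le Ce^{-cN}/\sqrt V\to0$. Lyapunov's central limit
theorem, applied to linear combinations, shows that $((X_j^a-S)/\sqrt V)_{j\le J}$
converges in law to $(\sqrt\theta\,\zeta_0+\sqrt{1-\theta}\,\zeta_j)_{j\le J}$,
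where the $\zeta_j$ are independent standard normals. Hence
\[
  \P(X_1^a\ge0,\dots,X_J^a\ge0)\to\E\,q^J,\qquad
  q:=\Phi\biggl(\frac{\gamma_0^{-1/2}+\sqrt\theta\,\zeta_0}{\sqrt{1-\theta}}\biggr),
\]
and likewise with strict inequalities. Since $q<1$, letting $J\to\infty$ shows
that the fixed-point probability tends to zero. The cases $J=1,2$ and the
exchangeability of the sites give $\Var m^{(1)}\to4\Var q>0$.

\section{Proof for corrupted cues}\label{app:basins}

We use the standard binomial estimate~\cite[Theorem~11.1.4]{CT}: the mean of $M$
uniform signs takes any admissible value $y$ with probability between
$(M+1)^{-1}e^{-MI(y)}$ and $e^{-MI(y)}$. Put $t:=\min(r,m_*)$, so that
$\alpha_L(r)=L[I(t)+k(r^2-t^2)]$.

With probability tending to one, every layer mean of $s$ is within $N^{-1/4}$ of
$r$. Fix such an $s$; all estimates below are uniform in $s$ and in $(i,a)$. Now
$u^1=s$, while $u^2,\dots,u^P$ are still independent and uniform. Thus
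$X_i^a=S_r+R$, where by~\eqref{eq:Z}
\[
  S_r:=s_i^aZ(s)=e^{-nk(1-r^2)/2+o(N)}>0,\qquad
  R:=s_i^a\sum_{\mu\ge2}Z(u^\mu).
\]
Given the moduli of the terms of $R$, their signs are independent and uniform.

\paragraph{Below the threshold.}
Let $p:=\artanh(t)/(kt)$. The function $\artanh(y)/y$ increases on $(0,1)$ and
equals $2k$ at $m_*$. Hence $0<p\le2$, with $p=2$ unless $t=r$. For the same
reason $pky^2/2-I(y)$, whose derivative is $pky-\artanh y$, is largest at
$y=\pm t$. Summing~\eqref{eq:w} over the values of $\bar m$ gives
\[
  \E|Z|^p\le C(n+1)\,e^{-n[I(t)+pk(1-t^2)/2]} .
\]
Jensen's inequality over the signs and the subadditivity of $y^{p/2}$ give the
classical bound (cf.~\cite{vBE})
$\E|R|^p\le\E(\sum_{\mu\ge2}Z(u^\mu)^2)^{p/2}\le P\,\E|Z|^p$. By Markov's
inequality,
\[
  \P(|R|\ge S_r)\le e^{N\alpha-n[I(t)+pk(r^2-t^2)/2]+o(N)}
  =e^{N(\alpha-\alpha_L(r))+o(N)} .
\]
A union bound over the neurons proves the first assertion.

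\paragraph{Above the threshold.}
Choose an admissible layer mean $t_N=t+O(1/N)$. A uniform array has all its layer
means equal to $t_N$ with probability $e^{-nI(t)+o(N)}$. For such an array
$|Z|\ge z:=c\,e^{-nk(1-t^2)/2}$. The number $J$ of indices $\mu\ge2$ with
$|Z(u^\mu)|\ge z$ is therefore binomial, with mean at least
$e^{N\alpha-nI(t)+o(N)}\to\infty$. With probability tending to one, $J$ is at
least half its mean.

Erd\H{o}s's form of the Littlewood--Offord lemma~\cite{Erdos} states that a sum
of $J$ reals of modulus at least $z$, with independent uniform signs, lies in a
given open interval of length $2z$ with probability at most
$2^{-J}\binom J{\lfloor J/2\rfloor}\le J^{-1/2}$. Condition on all the moduli and
on the signs of the other terms, and cover $[-S_r,S_r]$ by at most $1+S_r/z$ such
intervals. Since $S_r/z=e^{nk(r^2-t^2)/2+o(N)}$,
\[
  \P(|R|\le S_r)\le o(1)+e^{-N(\alpha-\alpha_L(r))/2+o(N)}\longrightarrow0 .
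\]
As $R$ is symmetric, $\P(X_i^a>0)\to\frac12$. \qed

\begin{thebibliography}{99}

\bibitem{Hopfield} J.~J. Hopfield, Neural networks and physical systems with
emergent collective computational abilities, Proc. Natl. Acad. Sci. USA 79 (1982)
2554--2558.

\bibitem{AGS} D.~J. Amit, H. Gutfreund, H. Sompolinsky, Storing infinite numbers
of patterns in a spin-glass model of neural networks, Phys. Rev. Lett. 55 (1985)
1530--1533.

\bibitem{MPRV} R.~J. McEliece, E.~C. Posner, E.~R. Rodemich, S.~S. Venkatesh, The
capacity of the Hopfield associative memory, IEEE Trans. Inform. Theory 33 (1987)
461--482.

\bibitem{KH} D. Krotov, J.~J. Hopfield, Dense associative memory for pattern
recognition, Adv. Neural Inf. Process. Syst. 29 (2016) 1172--1180.

\bibitem{DHLUV} M. Demircigil, J. Heusel, M. L\"owe, S. Upgang, F. Vermet, On a
model of associative memory with huge storage capacity, J. Stat. Phys. 168 (2017)
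288--299.

\bibitem{LM} C. Lucibello, M. M\'ezard, Exponential capacity of dense associative
memories, Phys. Rev. Lett. 132 (2024) 077301.

\bibitem{AABS} L. Albanese, A. Alessandrelli, A. Barra, P. Sollich, Yet another
exponential Hopfield model, arXiv:2509.06905 (2025).

\bibitem{ABLL} E. Agliari, A. Barra, A. Ladiana, A. Lepre, Exponential capacity
in multilayer hetero-associative neural networks, arXiv:2607.29554 (2026).

\bibitem{ML} A. Martin-L\"of, A Laplace approximation for sums of independent
random variables, Z. Wahrsch. Verw. Gebiete 59 (1982) 101--115.

\bibitem{Bolthausen} E. Bolthausen, Laplace approximations for sums of
independent random vectors, Probab. Theory Related Fields 72 (1986) 305--318.

\bibitem{CMO} F. Camilli, E. Mingione, G. Osabutey, Limit theorems for the
non-convex multispecies Curie--Weiss model, arXiv:2502.20155 (2025).

\bibitem{Feller} W. Feller, An Introduction to Probability Theory and Its
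Applications, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{CT} T.~M. Cover, J.~A. Thomas, Elements of Information Theory, 2nd ed.,
Wiley, 2006.

\bibitem{vBE} B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute
moment of a sum of random variables, $1\le r\le2$, Ann. Math. Statist. 36 (1965)
299--303.

\bibitem{Erdos} P. Erd\H{o}s, On a lemma of Littlewood and Offord, Bull. Amer.
Math. Soc. 51 (1945) 898--902.

\end{thebibliography}

\end{document}
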